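# Tight Bounds for Distributed Greedy under Weak Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed greedy selection splits the features at random among machines, runs the greedy algorithm on each, and runs it again on the pooled outputs. Khanna, Elenberg, Dimakis, Negahban and Ghosh state that it has approximation ratio $\frac{\nu}{2}(1-e^{-\gamma})$, where $\nu$ is the subadditivity ratio and $\gamma$ is the submodularity ratio at the greedy solutions.

We show that this guarantee is false and determine what replaces it. For every fixed $\gamma\in(0,1)$ and $\nu\in(0,1]$, the worst-case ratio for selecting $k$ features is $\Theta\big((\log\log k/\log k)^{\log_2(2/\nu)}\big)$. It tends to zero even for subadditive functions with $\gamma\to1$.

If the submodularity ratio is bounded at every set, we prove a guarantee of $\nu^2\gamma^2/32$ and show that the exponent of $\gamma$ cannot be lowered. For objectives with restricted strong concavity $m$ and smoothness $L$, we improve the stated bound of order $(m/L)^2$ to the tight order $m/L$.

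## 1 Introduction

In sparse linear regression one looks for the $k$ columns, out of $d$, that give the largest $R^2$ statistic. This is an instance of maximizing a monotone set function $f$ over sets of size $k$. Das and Kempe [2] proved that greedy selection has approximation ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio. Their bound is data dependent: $\gamma$ is measured only at subsets of the greedy solution.

Khanna et al. [1, Theorem 1] state an analogue for the output $G_{dg}$ of DistributedGreedy. They introduce the subadditivity ratio $\nu_k$ and claim that, for an optimal set $A^*$,

$$\mathbb E f(G_{dg})\ \ge\ \frac{\nu_k}{2}\,(1-e^{-\gamma})\,f(A^*). \tag{1}$$

Here $\gamma$ is measured at the local and aggregated greedy solutions, so it is random. One can read it as the ratio observed in a typical run, or as a uniform bound valid at every set. We show that (1) fails under both readings.

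The gap is in the proof of [1, Lemma 3]. That proof treats the event that a feature reaches the central machine as independent of the feature's marginal gain there. In our examples, the local machines report which optimal features they selected. After the central machine picks up these reports, exactly the optimal features that it received have negligible gain.

We prove three results.

1. With the observed submodularity ratio, the worst-case approximation ratio is $\Theta\big((\log\log k/\log k)^{\log_2(2/\nu)}\big)$ (Theorems 1 and 3).
2. With a uniform bound $\gamma$, the ratio is at least $\nu^2\gamma^2/32$ for any number of machines. No guarantee $\Omega(\nu^{\alpha}\gamma^{\beta})$ with $\beta<2$ holds, however large $\alpha$ is (Theorems 2 and 4).
3. For restricted strongly concave and smooth objectives, including sparse regression, the ratio is at least $m/(8L)$. This is tight up to a constant (Theorem 5).

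**Related Work.** DistributedGreedy is due to Mirzasoleiman et al. [3]. Barbosa et al. [4] and Mirrokni and Zadimoghaddam [5] proved constant guarantees for submodular functions under a random partition. We use their split of the optimum into accepted and rejected elements. To our knowledge, (1) has remained the reference result for this algorithm on weakly submodular functions; see, for example, [6].

Known negative results concern other settings. They cover adversarially ordered streams [7], centralized algorithms with polynomially many queries [8], and greedy selection under a matroid constraint [9, 10].

Altschuler et al. [11] give a distributed bound inversely proportional to the condition number for column subset selection, using more than $k$ columns. Our Lemma 7 adapts their gain inequality to concave objectives. Elenberg et al. [12] obtain the ratio $m/L$ for a different algorithm, which ranks features individually.

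We also use several known tools. Lemma 4 adapts the correlation gap argument of Calinescu et al. [13]. The proof of Lemma 2 tensorizes a special case of an inequality of Carlen, Lieb and Loss [14]. Covering numbers are standard examples of subadditive functions [15]. The exponent in Lemma 3 arises as in the Aoki–Rolewicz theorem on quasi-norms.

## 2 Background

*Notation.* The ground set is $[d]$, with $d\ge k$. The function $f$ is monotone, $f(\emptyset)=0$, and $f(S\mid B)=f(B\cup S)-f(B)$. The optimal set $A^*$ has exactly $k$ elements. We write $z^+=\max(z,0)$.

**Definition 1 (Submodularity ratio [2]).** The function $f$ *has ratio $\gamma$ at $B$* if $\sum_{x\in S}f(x\mid B)\ge\gamma f(S\mid B)$ for all $|S|\le k$. The number $\gamma_{U,k}$ is the largest $\gamma\le1$ for which this holds at every $B\subseteq U$.

**Definition 2 (Subadditivity ratio [1]).** The number $\nu_S$ is the largest $\nu\le1$ such that $f(A)+f(B)\ge\nu f(S)$ for every partition $S=A\cup B$. Also, $\nu_k=\min_{|S|=k}\nu_S$.

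Given $\nu\in(0,1]$, we write $a=\log_2(2/\nu)\ge1$.

### 2.1 Greedy Selection

$\mathrm{Greedy}(Z)$ repeatedly adds the element of $Z$ with the largest marginal gain, breaking ties by a fixed order. It stops after $k$ steps or when $Z$ is exhausted. Its output $H$ has a prefix $H'$ with $|H'|<k$ and

$$f(x\mid H')\le f(H)/k\quad\text{for all }x\in Z. \tag{2}$$

Indeed, take the prefix before the step of smallest gain, or $H'=Z$ if $|Z|<k$.

DistributedGreedy assigns each element independently and uniformly to one of $l$ machines, giving parts $A_1,\dots,A_l$. It computes the local solutions $G_j=\mathrm{Greedy}(A_j)$, the *pool* $P=\bigcup_jG_j$, and $G=\mathrm{Greedy}(P)$. It returns the best of $G,G_1,\dots,G_l$. Note that $|P|\ge k$. We write

$$V=f(G_{dg}),\qquad v=\mathbb EV,\qquad \hat\gamma=\min\{\gamma_{G,k},\gamma_{G_1,k},\dots,\gamma_{G_l,k}\}.$$

As in [1, 4, 5], put

$$S_j=\{x\in A^*:x\in\mathrm{Greedy}(A_j\cup\{x\})\},\qquad T_j=A^*\setminus S_j,\qquad p_x=\mathbb P(x\in S_1).$$

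The event $x\in S_j$ does not depend on where $x$ is placed, so $\mathbb P(x\in P)=p_x$ for $x\in A^*$. No element of $T_j$ beats a choice made by machine $j$, so $\mathrm{Greedy}(A_j\cup T_j)=G_j$.

**Lemma 1.** Suppose $\hat\gamma\ge\gamma>0$. Let $|B|\le k$, and let $B$ be contained in $P$ or in some $A_j\cup T_j$. Then
$$f(B)\le\Big(1+\frac{|B|}{\gamma k}\Big)V\le \frac{2V}{\gamma}.$$

*Proof.* Apply (2) to the corresponding greedy run, and use $f(B)\le f(H')+\gamma^{-1}\sum_{x\in B}f(x\mid H')$. ∎

The remaining lemmas are proved in Appendix A.

## 3 Distributed Greedy

Different elements do not reach the pool independently. Our first tool shows that the pool nevertheless contains an independent sample of $A^*$, apart from rare exceptions.

**Lemma 2.** The random partition can be generated as a function of a uniform vector $u\in(0,1]^d$ so that, for every $x\in A^*$,
$$\mathbb P\big(u_x\le p_x/4\ \text{ and }\ x\notin P\big)\le \tfrac1l\,e^{-lp_x/6}.$$

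Our second tool extends weak subadditivity from two sets to many. The set $D$ serves as padding, because $\nu_k$ concerns only sets of size exactly $k$.

**Lemma 3.** Suppose $\nu_k\ge\nu$, $A^*=B_1\cup\dots\cup B_r$ and $|D|=k$. Then
$$f(A^*)\le\nu^{-2}r^{a-1}\sum_{i=1}^r\big(f(B_i)+f(D)\big).$$

**Theorem 1.** Fix $\gamma,\nu\in(0,1]$. Suppose $\nu_k\ge\nu$ and $\mathbb P(\hat\gamma\ge\gamma)\ge1-1/k$. Then, uniformly in $d$ and $l$, as $k\to\infty$,
$$\mathbb Ef(G_{dg})\ge\Omega\Big(\Big(\frac{\log\log k}{\log k}\Big)^{a}\Big)f(A^*).$$

*Proof.* Let $t=\ln k/\ln\ln k$. We will cover $A^*$, with probability $1-o(1)$, by a fixed number $r=O(t)$ of subsets. Each subset is of the form in Lemma 1 for some run of the algorithm. The runs may be dependent, but each has the correct distribution.

If $l\le t$, take the sets $A^*\cap A_j$ from one run. Otherwise put $b=\lceil(\ln k)^{1/4}\rceil\le l$, and treat two kinds of elements separately.

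*Elements with $p_x<4/b$.* Take $T_1$ from each of $\lceil10t\rceil$ independent runs. Such an element is missed with probability at most $(4/b)^{10t}\le k^{-2}$.

*Elements with $p_x\ge4/b$.* Draw $u$, and form a batch of $b$ runs by shifting all its coordinates by $i/b$ modulo $1$, for $0\le i<b$. Take $A^*\cap P$ from each run. In one of these runs the coordinate of $x$ is at most $1/b\le p_x/4$. By Lemma 2 and a union bound, the batch misses $x$ with probability at most
$$(b/l)\,e^{-lp_x/6}\le e^{-2t/(3b)}.$$
Hence $\lceil3b\ln\ln k\rceil$ independent batches miss $x$ with probability at most $k^{-2}$. They use $O(b^2\ln\ln k)=o(t)$ sets.

A union bound over $A^*$ gives the required cover. With probability $1-O(t/k)$, all the runs have $\hat\gamma\ge\gamma$. Let $V_i$ be the value of the run supplying the $i$th set. By Markov's inequality, $\sum_iV_i\le2rv$ with probability at least $1/2$. Fix an outcome in which all three events occur.

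Let $D$ minimize $f$ among sets of size $k$, so that $f(D)\le v$. Lemmas 1 and 3 give $f(A^*)\le5\nu^{-2}\gamma^{-1}r^av$. ∎

With a uniform bound on the submodularity ratio, we can compare correlated samples with independent ones. This removes the dependence on $k$.

**Lemma 4.** Suppose $f$ has ratio $\gamma$ at every subset of $A^*$. Let $R\subseteq A^*$ contain each $x$ independently with probability $q_x$. If a random set $Q\subseteq A^*$ satisfies $\mathbb P(x\in Q)\le cq_x$ for all $x$, then $\mathbb Ef(Q)\le(1+c/\gamma)\,\mathbb Ef(R)$.

**Theorem 2.** Suppose $f$ has ratio $\gamma\in(0,1]$ at every set of size at most $k$, and $\nu_k\ge\nu>0$. Then, for every $l$,
$$\mathbb Ef(G_{dg})\ge\frac{\nu^2\gamma^2}{32}f(A^*).$$

*Proof.* Averaging Lemma 1 over the sets $A^*\cap A_j$ gives
$$\mathbb Ef(A^*\cap A_1)\le\Big(1+\frac1{\gamma l}\Big)v.$$
The set $A^*\cap A_1$ is an independent sample of rate $1/l$. If $l\le1/\gamma$, Lemma 4 with $Q=A^*$ gives $f(A^*)\le(1+\frac l\gamma)(1+\frac1{\gamma l})v\le4v/\gamma^2$. We may therefore assume $l>1/\gamma$, so that $\mathbb Ef(A^*\cap A_1)\le2v$.

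Let $R=\{x\in A^*:u_x\le p_x/4\}$. By Lemma 2, each element lies in $R\setminus P$ with probability at most $1/l$. Comparing with $A^*\cap A_1$ through Lemma 4 gives $\mathbb Ef(R\setminus P)\le4v/\gamma$.

Extend $R$ to a set $W$ of size $k$ using elements of $P$. Then
$$\nu f(R)\le\nu f(W)\le f(W\cap P)+f(R\setminus P).$$
By Lemma 1, $\mathbb Ef(R)\le6v/(\nu\gamma)$. Since $R$ is an independent sample, Lemma 4 with $Q=S_1$ and $c=4$ gives $\mathbb Ef(S_1)\le30v/(\nu\gamma^2)$. Finally,
$$\nu f(A^*)\le\mathbb Ef(S_1)+\mathbb Ef(T_1)\le\frac{30v}{\nu\gamma^2}+\frac{2v}\gamma\le\frac{32v}{\nu\gamma^2}.\qquad∎$$

## 4 Hard Instances

Both counterexamples have two components. A bounded, almost submodular function dictates the choices of the algorithm. A second function gives the optimum a large value without affecting those choices.

### 4.1 Steering the algorithm

Throughout this section $k$ is sufficiently large. Put
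$$l=\lceil\sqrt k\rceil,\qquad K=\lceil k^{1/10}\rceil,\qquad\varepsilon=1/\ln k.$$
Let $t\ge1$ be an integer such that $N=16t^2$ satisfies $N^t\le k^{1/30}$. The ground set consists of:

- a set $O$ of $k$ *targets*;
- $Kl$ *keys*;
- for each $R\subseteq O$, $k^2$ *tags* that *name* $R$;
- $k^2$ *fillers*.

Split $O$ as evenly as possible into blocks $O_J$ indexed by $J\in\mathbb Z_N^t$. Each block has at least $k^{9/10}$ elements. For $i\in\mathbb Z_N$, let $O(i)$ be the union of the blocks whose index has some coordinate equal to $i$.

A set $Y\subseteq O$ is *sparse* if it contains at most a $1/(4t)$ fraction of every block. It is *cheap* if, for some witness $i$, it contains at most a $1/(2t)$ fraction of every block in $O(i)$. Subsets of cheap sets are cheap. Moreover,

$$\text{any }t\text{ cheap sets leave at least half of some block uncovered.} \tag{3}$$

To see this, take the block indexed by their $t$ witnesses.

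Call a set $X$ *local* if it contains fewer than $2K$ keys, and *central* otherwise. We define a *blocked set* $C(X)\subseteq O$ and a *quota* $c(X)$.

- If $X$ is local and has $z$ keys, then $C(X)=O\setminus O(z\bmod N)$ and $c(X)=3l$.
- If $X$ is central, then $c(X)=1$. The set $C(X)$ is the union of the sets named by the tags in $X$, provided that there are at most $l$ tags and this union is sparse. Otherwise $C(X)=\emptyset$.

Since $k^{3/4}\le|O_J|/(4t)$ for every block,

$$C(X)\text{ together with any }k^{3/4}\text{ or fewer targets is cheap.} \tag{4}$$

Define five integer scores:

- $\phi_1(X)$ is the number of keys in $X$, capped at $2K$.
- $\phi_2(X)$ is the number of tags in $X$, capped at $l+1$, if $X$ is central. It is $0$ if $X$ is local.
- $\phi_3(X)=\min\{|(X\cap O)\setminus C(X)|,\ c(X)\}$.
- $\phi_4(X)=|X|$.
- $\phi_5(X)\in\{0,1\}$. For local $X$, it is $1$ when $X$ has exactly one tag and that tag names $X\cap O$. For central $X$, it is $1$ when $X\cap O=\emptyset$.

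The steering function is $s=\sum_{i=1}^5\lambda_i\phi_i$, where
$$\lambda_1=\frac1{4K},\quad\lambda_2=\frac{\varepsilon\lambda_1}l,\quad\lambda_3=\varepsilon\lambda_2,\quad\lambda_4=\frac{\varepsilon\lambda_3}d,\quad\lambda_5=\varepsilon\lambda_4.$$

**Lemma 5.**

(a) The function $s$ is monotone, $s(\emptyset)=0$ and $s\le1$. It has ratio $1-4\varepsilon$ at every set.

(b) It ranks sets by the lexicographic order of $(\phi_1,\dots,\phi_5)$.

(c) If $B$ is local, every key $x\notin B$ has $s(x\mid B)\ge\lambda_1/2$. If $|B\cap O|<c(B)$, every target $x\notin B\cup C(B)$ has $s(x\mid B)\ge k^{-2/3}$.

**Lemma 6.** There is an event $\mathcal E$ of probability at least $1-1/k$ on which every $A_j$ is local and has at most $2l$ targets. On this event, DistributedGreedy applied to $s$ produces a pool with $P\cap O$ sparse and a solution $G$ with $G\cap O=\emptyset$.

Let $\chi(X)$ be $1$ for nonempty $X$ and $0$ otherwise. The function $\chi$ is submodular. The function $\chi+s$ is subadditive, since its values on nonempty sets lie in $[1,2]$.

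### 4.2 The observed submodularity ratio

**Theorem 3.** Fix $\nu\in(0,1]$. For all large $k$ there is an instance in which $\nu_S\ge\nu$ for every $S$,
$$\mathbb P\Big(\hat\gamma\ge1-\frac5{\ln k}\Big)\ge1-\frac1k,\qquad\text{and}\qquad\mathbb Ef(G_{dg})\le O\Big(\Big(\frac{\log\log k}{\log k}\Big)^a\Big)f(A^*).$$

*Proof.* Take $t=\lfloor\ln k/(60\ln\ln k)\rfloor$. Then $N\le\ln^2k$, so $N^t\le k^{1/30}$.

For nonempty $X$, let $h(X)$ be the least positive number of cheap sets that cover $X\cap O$, capped at $t$. Put $h(\emptyset)=0$. The function $h$ is monotone and subadditive. Define
$$f=\chi+s+h^a.$$

*Subadditivity ratio.* By convexity, $h(A\cup B)^a\le2^{a-1}\big(h(A)^a+h(B)^a\big)$, and $2^{a-1}=1/\nu$. Since $\chi+s$ is subadditive, $\nu_S\ge\nu$ for all $S$.

*Value.* Write $f=2\chi+s+\psi$, where $\psi=h^a-\chi$. The function $\psi$ is monotone, lies in $[0,t^a]$, and vanishes when $X\cap O$ is cheap. On $\mathcal E$ it therefore vanishes on all subsets of each $A_j$ and of the pool in Lemma 6. The runs on $f$ and on $s$ then coincide, and $V\le3$. Thus
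$$v\le3+(t^a+2)/k\le4,$$
while $f(O)\ge t^a$ by (3).

*Submodularity ratio.* On $\mathcal E$, every subset $B$ of $G$ or of some $G_j$ has $|B\cap O|<c(B)\le3l$. Fix such a $B$ and a set $S$ disjoint from it. Put $\Sigma=\sum_{x\in S}s(x\mid B)$.

If $S$ has at most $k^{3/4}-3l$ targets outside $C(B)$, then $\psi(B\cup S)=0$ by (4). Otherwise Lemma 5(c) gives
$$\Sigma\ge(k^{3/4}-3l)\,k^{-2/3}\ge t^a/\varepsilon.$$
In both cases $\psi(S\mid B)\le\varepsilon\Sigma$. By Lemma 5(a),
$$f(S\mid B)\le2\sum_{x\in S}\chi(x\mid B)+\Big(\frac1{1-4\varepsilon}+\varepsilon\Big)\Sigma\le\frac1{1-5\varepsilon}\sum_{x\in S}f(x\mid B).\qquad∎$$

Theorems 1 and 3 together give our main result.

**Corollary 1.** Fix $\gamma\in(0,1)$ and $\nu\in(0,1]$. Over all instances with $\nu_k\ge\nu$ and $\mathbb P(\hat\gamma\ge\gamma)\ge1-1/k$, the worst-case approximation ratio of DistributedGreedy is
$$\Theta\Big(\Big(\frac{\log\log k}{\log k}\Big)^{\log_2(2/\nu)}\Big).$$

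For $\nu=1$, the factor in (1) tends to $\frac12(1-1/e)$ on these instances, both in probability and in expectation. The actual ratio tends to zero. On $\mathcal E$ the entire pool has value at most $3$, so no other way of selecting from the pool helps.

### 4.3 A uniform submodularity ratio

**Theorem 4.** For every integer $q\ge1$ there is a constant $M_q$ with the following property. For every $0<\gamma<1/(q+4)$ and all sufficiently large $k$, there is an instance in which $f$ has ratio $\gamma$ at every set, $\nu_S\ge\gamma^{1/q}/3$ for every $S$, and
$$\mathbb Ef(G_{dg})\le M_q\,\gamma^2f(A^*).$$

*Proof.* Take $t=2^{q-1}$ and $\delta=(q+4)\gamma<1$. Put $\rho_0(X)=|X\cap O|$. For $1\le r\le q$, let $\rho_r(X)$ be the least number of targets of $X$ left uncovered by $2^{r-1}$ cheap sets. Each $\rho_r$ is monotone, depends only on the targets, and grows by at most one when a target is added. For $r\ge1$,

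$$\rho_r(A\cup B)\le\rho_{r-1}(A)+\rho_{r-1}(B). \tag{5}$$

Define $f=f_0+f_1+f_2$ by
$$f_0(X)=\chi(X)+s(X)+\frac{|X|}k,\qquad f_1(X)=\frac{(\rho_0(X)-c(X))^+}{\delta k},\qquad f_2(X)=\frac1{\delta k}\sum_{r=1}^q\delta^{-r/q}\rho_r(X).$$
The quota $c$ is nonincreasing, so all three terms are monotone.

*Submodularity ratio.* Fix disjoint $B,S$ and put $\Sigma=\sum_{x\in S}f(x\mid B)$. Lemma 5(a) gives $f_0(S\mid B)\le2\Sigma$. Next,
$$f_1(S\mid B)\le\frac{|S|+c(B)-c(B\cup S)}{\delta k}.$$
We always have $\Sigma\ge|S|/k$. If the quota changes, then $B$ is local and $S$ contains a key, so $\Sigma\ge\lambda_1/2\ge3l/k$. Hence $f_1(S\mid B)\le2\Sigma/\delta$.

We claim that $\rho_r(S\mid B)\le\delta k\Sigma$ for $r\ge1$. There are two cases.

- If $|B\cap O|\ge c(B)$, every target in $S$ gains $1/(\delta k)$ through $f_1$, and the claim follows.
- Otherwise $C(B)\cup(B\cap O)$ is cheap by (4). Thus $\rho_r(B\cup S)$ is at most the number of targets in $S\setminus C(B)$. By Lemma 5(c), each of these gains at least $k^{-2/3}\ge1/(\delta k)$.

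Consequently $f_2(S\mid B)\le q\Sigma/\delta$. Adding the three bounds gives $f(S\mid B)\le(q+4)\Sigma/\delta=\Sigma/\gamma$.

*Subadditivity ratio.* Let $A,B$ be nonempty. Since $3l/(\delta k)\le1$, every nonempty $X$ satisfies
$$\rho_0(X)/(\delta k)+f_2(X)\le f(X).$$
It follows that $f_1(A\cup B)\le f(A)+f(B)$. Together with (5), it also gives $f_2(A\cup B)\le\delta^{-1/q}(f(A)+f(B))$. As $f_0$ is subadditive,
$$f(A\cup B)\le3\delta^{-1/q}\big(f(A)+f(B)\big)\le3\gamma^{-1/q}\big(f(A)+f(B)\big).$$

*Value.* On $\mathcal E$, the local runs on $s$ evaluate only local sets with at most $2l$ targets. The central run evaluates only sets with at most one target. Both $f_1$ and $f_2$ vanish on all these sets, and each greedy step compares sets of equal size. So the runs on $f$ and on $s$ coincide, and $V\le3$.

In every outcome $V\le3+(q+1)/\delta^2$, so $v\le4$ for large $k$. By (3), $\rho_q(O)\ge k/(4N^t)$, and hence $f(O)\ge1/(4N^t\delta^2)$. The theorem holds with $M_q=16N^t(q+4)^2$. ∎

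For $q=2$, (1) promises $\Omega(\gamma^{3/2})$, while the algorithm achieves $O(\gamma^2)$. More generally, given $\alpha\ge0$ and $\beta<2$, choosing $q>\alpha/(2-\beta)$ rules out a guarantee of $\Omega(\nu^\alpha\gamma^\beta)$.

## 5 Support Selection for Concave Functions

The distributed bounds for regression and concave objectives in [1, Theorem 3 and Corollary 3] are derived from (1). We give an independent argument, which has a better dependence on the condition number.

Let $g:\mathbb R^d\to\mathbb R$ be concave and differentiable. Put $f(S)=\max_{\mathrm{supp}(\mathbf x)\subseteq S}g(\mathbf x)-g(\mathbf 0)$, and assume that these maxima are attained. Write $\mathcal D(\mathbf x,\mathbf y)=g(\mathbf y)-g(\mathbf x)-\langle\nabla g(\mathbf x),\mathbf y-\mathbf x\rangle$. We make two assumptions, both implied by those of [1, Corollary 3]:

- $\mathcal D(\mathbf x,\mathbf y)\ge-\frac L2\|\mathbf y-\mathbf x\|^2$ whenever $\mathbf x,\mathbf y$ are supported on a common set of size $k$.
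- $\mathcal D(\mathbf 0,\mathbf y)\le-\frac m2\|\mathbf y\|^2$ whenever $\mathbf y$ is supported on $A^*$.

We track the additive function $w(B)=\|\nabla g(\mathbf 0)_B\|^2$. Its expectation is unaffected by correlations among the elements of the pool.

**Lemma 7.** If $B\subseteq Z$ and $|B|\le k$, then $w(B)\le8L\,f(\mathrm{Greedy}(Z))$.

**Theorem 5.** Under these assumptions, $\mathbb Ef(G_{dg})\ge\frac m{8L}f(A^*)$ for every $l$.

*Proof.* Each $x\in A^*$ lies in $T_1$ with probability $1-p_x$ and in $P$ with probability $p_x$. Applying Lemma 7 with $Z=A_1\cup T_1$ and with $Z=P$ gives
$$w(A^*)=\mathbb Ew(T_1)+\mathbb Ew(A^*\cap P)\le16Lv.$$
As in [1, Lemma 9], strong concavity gives
$$f(A^*)\le\max_{\mathrm{supp}(\mathbf y)\subseteq A^*}\Big(\langle\nabla g(\mathbf 0),\mathbf y\rangle-\frac m2\|\mathbf y\|^2\Big)=\frac{w(A^*)}{2m}.\qquad∎$$

This exceeds the bound $\frac m{2L}(1-e^{-m/L})$ stated in [1] whenever $L/m\ge4$.

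The standard suppressor example shows that the order $m/L$ is tight, already for linear regression. Let $k$ be even and $g(\mathbf x)=\langle\mathbf 1,\mathbf x\rangle-\frac12\mathbf x^\top\mathbf C\mathbf x$. Here $\mathbf C$ is the identity, except that $k/2$ disjoint pairs of features have correlation $-\theta\in(-1,0)$. Then $m=1-\theta$ and $L=1+\theta$. A single feature has value $1/2$, and a correlated pair has value $1/(1-\theta)$.

Break ties in favor of unpaired features. As $d\to\infty$ with $l$ fixed, every machine selects only unpaired features with probability tending to one. The approximation ratio then tends to $1-\theta\le2m/L$.

## 6 Conclusion

The submodularity ratio at the greedy solution certifies a centralized run, but it gives no constant guarantee for a distributed run. We determined the exact order of the loss in $k$. We also found the best exponent of a uniform $\gamma$ among guarantees polynomial in $\nu$, and the tight dependence on the restricted condition number.

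Two questions remain open. We have not determined the best power of $\nu$ in Theorem 2. Also, the instances of Section 4 have $d$ exponential in $k$, and the worst-case ratio may be larger when $d$ is polynomial in $k$.

## A Proofs

### A.1 Distributed Greedy

**Proof of Lemma 2.** *The coupling.* For $x\in[d]$, let $\sigma(x)$ be its machine. Put
$$I_x=\{j:x\in\mathrm{Greedy}(A_j\cup\{x\})\},\qquad n_x=|I_x|.$$
List the machines of $I_x$ in increasing order, followed by the others in increasing order. Let $\tau_x$ be the position of $\sigma(x)$ in this list. Then $x\in P$ exactly when $\tau_x\le n_x$.

We claim that $\sigma\mapsto\tau$ is a bijection of $[l]^d$. Simulate the machines in increasing order. At each greedy step of machine $j$, scan the elements of $[d]$ outside its current solution in the greedy order of preference. Ask whether each belongs to $A_j$, and select the first that does. If none does, the machine stops.

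Machine $j$ asks about $x$ exactly when $j\in I_x$. When it asks, $I_x\cap[j]$ is therefore known, and the answer is yes exactly when $|I_x\cap[j]|=\tau_x$. So the simulation can be carried out from $\tau$ alone. It recovers every $I_x$, and hence $\sigma$. The map is injective, which proves the claim.

Generate the partition by setting $\tau_x=\lceil lu_x\rceil$ and inverting the bijection. The partition has the required distribution.

The set $I_x$ depends only on the machines of the elements other than $x$. Conditional on these, $\tau_x$ is uniform. Conditional on the whole partition, $u_x$ is uniform on $((\tau_x-1)/l,\tau_x/l]$. Thus $u_x$ is independent of $n_x$. Since $x\notin P$ exactly when $lu_x>n_x$,

$$\mathbb P(u_x\le p_x/4,\ x\notin P)=\tfrac1l\,\mathbb E(lp_x/4-n_x)^+\le\tfrac1l\,e^{lp_x/4}\,\mathbb Ee^{-n_x}. \tag{6}$$

*Concentration.* For any positive set functions $F_1,\dots,F_l$,

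$$\mathbb E\prod_jF_j(A_j)\le\prod_j\big(\mathbb EF_j(A_j)^2\big)^{1/2}. \tag{7}$$

For a ground set with one element, this is a special case of [14], and we include a proof. Normalize $F_j(\emptyset)=1$, and let $r_j$ be the other value of $F_j$. We must show that
$$\Big(\frac1l\sum_jr_j\Big)^2\le\prod_j\Big(1+\frac{r_j^2-1}l\Big).$$
Let $I=\{j:r_j\ge1\}$. The inequality $\prod(1+z_j)\ge1+\sum z_j$ holds for numbers $z_j\ge-1$ of a common sign. Applying it separately on $I$ and $I^c$, and then using Cauchy–Schwarz, we bound the product below by
$$\frac1{l^2}\Big(\sum_{j\in I}r_j^2+|I^c|\Big)\Big(|I|+\sum_{j\in I^c}r_j^2\Big)\ge\frac1{l^2}\Big(\sum_jr_j\Big)^2.$$

For a general ground set, condition on the machines of all elements but one, and apply this case. This replaces each $F_j$ by the square root of its conditional second moment, which depends only on the remaining elements of $A_j$. Induction gives (7).

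Now take $F_j(A)=e^{-1}$ if $x\in\mathrm{Greedy}(A\cup\{x\})$, and $F_j(A)=1$ otherwise. Then
$$\mathbb Ee^{-n_x}\le\big(1-(1-e^{-2})p_x\big)^{l/2}\le e^{-0.43\,lp_x}.$$
Substituting in (6) proves the lemma. ∎

**Proof of Lemma 3.** For $X\subseteq A^*$, define
$$\tilde f(X)=\max\{f(W):X\subseteq W\subseteq X\cup D,\ |W|=k\}\ \ge f(X).$$
Let $W$ attain this maximum. Splitting $W$ into $X$ and $W\setminus X$ gives $\nu\tilde f(X)\le f(X)+f(D)$.

Now let $X=X_1\cup X_2$ be a partition. The set $W\setminus X_2$ contains $X_1$ and extends to a set of size $k$ inside $X_1\cup D$. Hence
$$\nu\tilde f(X)\le f(W\setminus X_2)+f(X_2)\le\tilde f(X_1)+\tilde f(X_2).$$

By monotonicity we may assume that the $B_i$ are disjoint. Apply the last inequality along a binary tree of depth $\lceil\log_2r\rceil$ with leaves $B_i$, and apply the first inequality at the leaves. The resulting factor is at most $\nu^{-\lceil\log_2r\rceil-1}\le\nu^{-2}r^{a-1}$. ∎

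**Proof of Lemma 4.** For $z\in[0,1]$, let $R_z$ be an independent sample with probabilities $zq_x$, drawn independently of $Q$. Put $F(z)=\mathbb Ef(R_z)$. Then
$$F'(z)=\sum_xq_x\,\mathbb Ef(x\mid R_z\setminus\{x\})\ge\sum_xq_x\,\mathbb Ef(x\mid R_z).$$
Since $f(Q)\le f(R_z)+\gamma^{-1}\sum_{x\in Q}f(x\mid R_z)$, we obtain $\mathbb Ef(Q)\le F(z)+(c/\gamma)F'(z)$. Integrate over $[0,1]$, using $F(0)=0$ and $F(z)\le F(1)$. ∎

### A.2 Hard Instances

**Proof of Lemma 5.** The choice of weights gives

$$0\le\sum_{j>i}\lambda_j\phi_j(X)\le2\varepsilon\lambda_i \tag{8}$$

for all $X$ when $i\in\{1,3,4\}$, and for central $X$ when $i=2$. Indeed, the sum is at most:

- $\varepsilon\lambda_4$ for $i=4$;
- $(d+\varepsilon)\lambda_4$ for $i=3$;
- $(1+2\varepsilon)\lambda_3$ for $i=2$ and central $X$;
- $\max\{(l+2)\lambda_2,\ (3l+1)\lambda_3\}$ for $i=1$.

Two sets whose scores first differ at $\phi_2$ are both central. So (8) proves (b). It also gives $s\le\frac12+2\varepsilon\lambda_1\le1$. Clearly $s(\emptyset)=0$.

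Fix $B$ and a nonempty $S$ disjoint from it. Let $i\le4$ be the first index for which $\phi_i$ is not constant on the interval $\{X:B\subseteq X\subseteq B\cup S\}$. If $i=2$, all sets in this interval are central. If $i=3$, then $C(X)$ and $c(X)$ are constant on the interval, because adding elements changes them only when it changes $\phi_1$ or $\phi_2$.

In every case, on this interval $\phi_i$ counts the elements of $X$ in a fixed set, up to a fixed cap. It is thus monotone, submodular and integer valued there. By (8), every $S'\subseteq S$ with $\phi_i(S'\mid B)\ge1$ satisfies

$$(1-2\varepsilon)\lambda_i\,\phi_i(S'\mid B)\le s(S'\mid B)\le(1+2\varepsilon)\lambda_i\,\phi_i(S'\mid B). \tag{9}$$

Taking $S'=S$ shows that $s$ is monotone. Applying (9) to the singletons that increase $\phi_i$, and using the submodularity of $\phi_i$, gives
$$\sum_{x\in S}s(x\mid B)\ge(1-2\varepsilon)\lambda_i\,\phi_i(S\mid B)\ge\frac{1-2\varepsilon}{1+2\varepsilon}\,s(S\mid B)\ge(1-4\varepsilon)\,s(S\mid B).$$
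This proves (a). Part (c) follows from (9) with $S=\{x\}$ and $i=1$ or $i=3$, since $\lambda_3=\varepsilon^2/(4Kl)\ge2k^{-2/3}$. ∎

**Proof of Lemma 6.** Let $i_j$ be the number of keys in $A_j$ modulo $N$. Put $R_j=A_j\cap O(i_j)$ and $U=\bigcup_jR_j$. Let $\mathcal E$ be the event that:

1. every machine has fewer than $2K$ keys and at most $2l$ targets;
2. every machine has at least $k$ fillers and a tag naming each subset of $O$;
3. the set $U$ is sparse.

*Probability of $\mathcal E$.* A machine expects $K$ keys, at most $l$ targets, and $k^2/l$ fillers. Chernoff bounds show that the conditions on these counts fail with probability $e^{-k^{\Omega(1)}}$. The condition on tags fails with probability at most $l\,2^ke^{-k^2/l}$.

The number of keys on a machine is binomial. Its distribution is unimodal, with largest atom $O(K^{-1/2})$. Each superlevel set of its mass function is an interval, and an interval of $n$ integers has at most $n/N+1$ members in any residue class. Integrating over the levels gives
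$$\mathbb P(i_j=i)\le1/N+O(K^{-1/2})\le3/(2N).$$

Moving one key changes $|\{j:i_j=i\}|$ by at most $2$. By McDiarmid's inequality, this count exceeds $2l/N$ with probability at most $\exp(-l/(8N^2K))=e^{-k^{\Omega(1)}}$.

Condition on a placement of the keys in which none of these $N$ counts exceeds $2l/N$. The targets then belong to $U$ independently, each with probability at most $2t/N=1/(8t)$. By a Chernoff bound, sparsity fails in a block $O_J$ with probability at most $\exp(-|O_J|/(24t))$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/k$.

*The local runs.* On $\mathcal E$, all subsets of $A_j$ are local. By Lemma 5(b), machine $j$ first takes all its keys, increasing $\phi_1$. It next takes all of $R_j$, increasing $\phi_3$. It then takes a tag naming $R_j$, which sets $\phi_5=1$. These choices use fewer than $k$ steps. Another tag or target would reset $\phi_5$ to zero without increasing $\phi_1$, $\phi_2$ or $\phi_3$, so the remaining choices are fillers.

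The pool therefore contains all the keys, exactly $l$ tags and at least $k$ fillers. Also $P\cap O=U$, which is sparse.

*The central run.* The central machine first takes $2K$ keys. It then takes all $l$ tags, increasing $\phi_2$. The blocked set is now $U$, so no remaining element of the pool increases $\phi_1$, $\phi_2$ or $\phi_3$. A target would reset $\phi_5$ to zero, so the remaining choices are keys and fillers. Hence $G\cap O=\emptyset$. ∎

### A.3 Support Selection

**Proof of Lemma 7.** Let $H=\mathrm{Greedy}(Z)$, and take $H'$ from (2). Let $\boldsymbol\beta$ maximize $g$ among vectors supported on $H'$. Then $\langle\nabla g(\boldsymbol\beta),\boldsymbol\beta\rangle=0$.

Moving coordinate $x$ of $\boldsymbol\beta$ by $\nabla g(\boldsymbol\beta)_x/L$ and using smoothness gives $f(x\mid H')\ge\nabla g(\boldsymbol\beta)_x^2/(2L)$. Summing over $x\in B$ and applying (2), we get
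$$\|\nabla g(\boldsymbol\beta)_B\|^2\le2Lf(H).$$

Let $\mathbf y$ equal $(\nabla g(\mathbf 0)-\nabla g(\boldsymbol\beta))/L$ on $B$ and zero elsewhere. Smoothness at $\mathbf 0$ and concavity at $\boldsymbol\beta$ give
$$g(\mathbf 0)+\langle\nabla g(\mathbf 0),\mathbf y\rangle-\frac L2\|\mathbf y\|^2\le g(\mathbf y)\le g(\boldsymbol\beta)+\langle\nabla g(\boldsymbol\beta),\mathbf y\rangle.$$
Rearranging,
$$\|(\nabla g(\mathbf 0)-\nabla g(\boldsymbol\beta))_B\|^2\le2Lf(H')\le2Lf(H).$$
By the triangle inequality, $\sqrt{w(B)}\le2\sqrt{2Lf(H)}$, which is the claim. ∎
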